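# Reducing Stochastic Models in Distribution: A Sharp Rate beyond Root-Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator inference for linear stochastic differential equations produces a reduced order model (ROM) that has its own noise and is only required to match distributions at fixed times. It is shown that this weaker requirement changes the optimal rate of model reduction. For a scalar quantity of interest of a nondegenerate parabolic system, a ROM of dimension $r$ is constructed whose error in distribution is $\exp(-\Omega(r^{3/4}))$, uniformly in time and in the full order dimension. Its drift is known in advance, so only the diffusion matrix has to be inferred. A matching lower bound is proved for arbitrary linear ROMs. For the stochastic heat equation, the optimal error is $\exp(-\Theta(r^{1/2}))$ pathwise, $\exp(-\Theta(r^{3/4}))$ in distribution, and $\exp(-\Theta(r))$ if the diffusion matrix is allowed to be indefinite.

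## 1 Introduction

Spatial discretisations of stochastic parabolic equations lead to large linear stochastic differential equations (SDEs), of which often only one output is needed. In this paper, the full order model (FOM) is

$$\mathrm dX(t)=AX(t)\,\mathrm dt+M\,\mathrm dW(t),\qquad X(0)=0,\qquad y(t)=c^TX(t),\tag{1}$$

where $X(t)\in\mathbb R^n$ and $W$ is a standard Wiener process. The undiscretised case $n=\infty$ is included. A ROM is a system

$$\mathrm d\hat X(t)=\hat A\hat X(t)\,\mathrm dt+\hat M\,\mathrm d\hat W(t),\qquad \hat X(0)=0,\qquad \hat y(t)=\hat c^T\hat X(t),\tag{2}$$

with $\hat X(t)\in\mathbb R^r$ and a Wiener process $\hat W$ of any dimension.

Balanced truncation [2] and optimisation-based methods [3] take $\hat W=W$ and control the mean square of $y-\hat y$. Relaxations that preserve only some steady-state statistics are considered in [4]. Freitag, Nicolaus and Redmann [1] proposed a nonintrusive method in which $\hat W$ is unrelated to $W$ and only the distribution at each fixed time is approximated. They fit a matrix $\hat H$ to a Lyapunov differential equation by unconstrained least squares. Its negative and small eigenvalues are then removed to obtain a factorisation $\hat M\hat M^T$.

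In [1], pathwise accuracy is given up because the noise cannot be observed, and the benchmark remains an intrusive projection. This raises two questions. Can a ROM that only matches distributions be smaller than every pathwise accurate ROM? And how much accuracy does the constraint $\hat H\succeq0$ cost?

Pathwise reduction of a parabolic system amounts to approximating a singular kernel by a sum of $r$ exponentials. The typical rate is the root-exponential one, $\exp(-\Theta(\sqrt r))$, which goes back to Newman [5]. It appears for power laws [6], for Markovian approximations of Volterra processes [7], and for pseudomode models [9]. Sharp lower bounds for exponential sums with real exponents are given in [10]. The closest work on weak errors is that of Bayer and Breneis [8]. Their weak criterion improves the constant in front of $\sqrt r$, but not the power of $r$. We are not aware of an earlier bound for (2) with a better power.

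The goal of this paper is to answer both questions. Section 2 formulates the problem in terms of a variance kernel. In Section 3, Theorem 1 constructs a ROM with error $\epsilon$ and dimension $O(\log^{4/3}(1/\epsilon))$, in place of the pathwise $\log^2(1/\epsilon)$. Section 4 shows in Theorem 2 that no ROM does better, even if its drift is non-normal, oscillatory or unstable. Section 5 treats the stochastic heat equation, for which Theorem 3 gives the three exponents $1/2$, $3/4$ and $1$. It also transfers the results to the second-moment weak error used in [1].

## 2 Model order reduction in distribution

A lifted state $V_r\hat X(t)$ lies in an $r$-dimensional subspace. Its squared Wasserstein distance from $X(t)$ is therefore at least the sum of all but the $r$ largest eigenvalues of $\operatorname{Cov}X(t)$. This is also the error of the best projection at time $t$. A gain is thus to be sought in quantities of interest. Controls are omitted, since additive controls affect only the mean, whose reduction is a deterministic problem.

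**Variance kernels.** The outputs are centred Gaussian with variances $v(t)=\int_0^tk(s)\,\mathrm ds$ and $\hat v(t)=\int_0^t\hat k(s)\,\mathrm ds$, where

$$k(t)=\|M^Te^{tA^T}c\|^2,\qquad \hat k(t)=\hat c^Te^{t\hat A}\hat He^{t\hat A^T}\hat c,\qquad \hat H=\hat M\hat M^T.$$

For a fixed $T>0$, define

$$\mathcal E_r=\inf_{\hat A,\ \hat c,\ \hat H\succeq0}\ \sup_{t\in[0,T]}|v(t)-\hat v(t)|.$$

The Wasserstein distance of the laws of $y(t)$ and $\hat y(t)$ is $\mathcal W=|\sqrt v-\sqrt{\hat v}|$, and $\mathcal W^2\le|v-\hat v|\le\mathcal W(2\sqrt v+\mathcal W)$. All exponents below are therefore the same for $\mathcal W$.

A scalar or vector-valued function is an *exponential polynomial of order at most $r$* if it solves a scalar linear differential equation of order $r$ with constant complex coefficients. Every ROM kernel is $\|G\|^2$ for such a function, namely $G(t)=\hat M^Te^{t\hat A^T}\hat c$.

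Conversely, let $\Lambda\subset\mathbb C$ be finite and write $e_\lambda(t)=e^{-\lambda t}$. The real span of the functions $\operatorname{Re}e_\lambda$ and $\operatorname{Im}e_\lambda$ is invariant under differentiation. It thus has a basis of the form $\phi(t)=e^{t\hat A^T}\hat c$, of size $r\le2|\Lambda|$. For vectors $G_\lambda$ in a complex Hilbert space, expansion in this basis gives

$$\Big\|\sum_{\lambda\in\Lambda}G_\lambda e_\lambda\Big\|^2=\phi^T\hat H\phi,\qquad \hat H\succeq0,\tag{3}$$

where $\hat H$ is the real part of a Gram matrix. Hence (3) is a ROM kernel, and $\hat A,\hat c$ depend only on $\Lambda$.

**Assumptions.** Let $\Sigma_\alpha=\{z\ne0:|\arg z|\le\alpha\}$. A function is called holomorphic on $\Sigma_\alpha$ if it is holomorphic on a neighbourhood. The upper bound uses the following nondegenerate parabolicity condition.

> **(P)** $k(t)=e^{-\omega t}\kappa(t)$ with $\omega>0$, where $\kappa$ is holomorphic on $\Sigma_\alpha$ for some $0<\alpha<\pi/2$. Moreover, $|\kappa(z)|\le\Gamma w(|z|)$ on $\Sigma_\alpha$ and $\kappa(t)\ge w(t)/\Gamma$ for $t>0$. Here $w(1)=1$, $w$ is nonincreasing, and $t^\gamma w(t)$ is nondecreasing for some $0<\gamma<1$.

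The lower bound requires a sufficiently rich spectrum.

> **(S)** $k(t)=\int e^{-\lambda t}\,\mathrm d\mu(\lambda)$ is integrable on $(0,T)$, where $\mu$ is a positive measure on $[0,\infty)$. For some $0<b<1$ and all large $s$, one has $\mu([s,s+s^{1-b}])\ge s^{-1/b}$.

Both conditions are verified for the heat equation in Section 5. Throughout, $f^\#(z)=\overline{f(\bar z)}$, and $C$ denotes a constant that may change from line to line.

## 3 Construction of the ROM

The kernel (3) contains all exponents $\lambda+\bar\lambda'$ with $\lambda,\lambda'\in\Lambda$. Generating many frequencies from few in this way is the principle of nested sensor arrays [12]. The difficulty here is that $\hat H$ must remain positive semidefinite, while many of the sums nearly coincide and can only be used with very large coefficients.

The construction starts by approximating a square root, as in [14], and keeps a positive diagonal in reserve. The residual is then corrected repeatedly. Each correction has large coefficients relative to the residual, but the residual is already so small that diagonal dominance, cf. [13], is preserved.

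In this section, $L=\log(1/\epsilon)$ is sufficiently large and $p=\lceil L^{1/3}\rceil$. Constants depend only on $\alpha,\Gamma,\gamma$ and a lower bound for $\omega$. A positive weight $u$ is *admissible* if $t^{1/(2L)}u(t)$ is nonincreasing and $t^\gamma u(t)$ is nondecreasing. Then $u(te^{-x})\le u(t)\max\{e^{x/(2L)},e^{\gamma x}\}$ for $x\in\mathbb R$. Consequently,

$$h\sum_{j\in\mathbb Z}u(e^{-jh})\exp(-\delta te^{jh})\le CL\,u(t)\qquad\text{for }0<h\le1,\quad \delta\ge\tfrac1{4L},\tag{4}$$

and the same bound holds for the corresponding integral.

The first lemma is a trapezoidal rule with multiple nodes. It is proved by the usual contour argument [11].

**Lemma 1.** *Let $u$ be admissible, $0<\beta\le\alpha$, $1/L\le\delta\le\beta/8$, $0<h\le\delta$, $0<\eta\le h/2$ and $m\in\mathbb N$. Put*

$$\theta=\tfrac\pi2-\beta+2\delta,\qquad\lambda(x)=e^{x+\mathrm i\theta},\qquad\lambda_j=\lambda(jh).$$

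*Let $\rho=\rho^\#$ be holomorphic on $\Sigma_\beta$ with $|\rho(z)|\le u(|z|)$. There are complex measures $\mu_j$ on the circles $|x-jh|=\eta$, of total variation at most $CLh\,(Ch/\eta)^{2m}u(1/|\lambda_j|)$, such that the functions $q_j(z)=\int e^{-\lambda(x)z}\,\mathrm d\mu_j(x)$ satisfy*

$$\Big|\rho(z)-\sum_{j\in\mathbb Z}\big(q_j+q_j^\#\big)(z)\Big|\le CL^2\big(16e^{-2\pi\delta/h}\big)^mu(|z|)\qquad\text{on }\Sigma_{\beta-4\delta}.$$

*Each $q_j$ is $e^{-\lambda_jz}$ times a polynomial of degree at most $2m-2$.*

*Proof.* For $|\arg\lambda-\theta|\le\delta$, define

$$R(\lambda)=\int_0^{\infty e^{\mathrm i\beta}}\rho(\zeta)e^{\lambda\zeta}\,\mathrm d\zeta.$$

On this ray $|e^{\lambda\zeta}|\le e^{-\delta|\lambda\zeta|/2}$, so $|\lambda R(\lambda)|\le CLu(1/|\lambda|)$. For $z\in\Sigma_{\beta-4\delta}$, one also has $|e^{-\lambda z}|\le e^{-\delta|\lambda z|/2}$.

Apply Cauchy's formula to $\rho$ on $\Sigma_\beta$. The arcs at $0$ and $\infty$ do not contribute, by admissibility. On the upper ray, insert $(\zeta-z)^{-1}=-\int_0^{\infty e^{\mathrm i\theta}}e^{\lambda(\zeta-z)}\,\mathrm d\lambda$. Fubini's theorem gives $\rho=\rho_++\rho_+^\#$, where

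$$\rho_+(z)=\int_{\mathbb R}F(x)\,\mathrm dx,\qquad F(x)=\frac{\lambda(x)R(\lambda(x))}{2\pi\mathrm i}\,e^{-\lambda(x)z}.$$

The function $F$ is holomorphic for $|\operatorname{Im}x|\le\delta$ and vanishes at both ends of this strip. By (4), the integral of $|F|$ over either boundary line is at most $CL^2u(|z|)$.

With $E=e^{2\pi\mathrm ix/h}$, let

$$\Pi(x)=(1-E)^{1-2m}\sum_{l=0}^{m-1}\binom{2m-1}{l}(-E)^l.$$

By the binomial theorem, $|1-\Pi|\le(16|E|)^m$ for $|E|\le1/2$, and $|\Pi|\le(16/|E|)^m$ for $|E|\ge2$. The poles of $\Pi$ are the points $jh$, of order $2m-1$. On $|x-jh|=\eta$, one has $|\Pi|\le(Ch/\eta)^{2m}$. Shifting contours yields

$$\int_{\mathbb R}F=\int_{\mathbb R+\mathrm i\delta}F(1-\Pi)+\int_{\mathbb R-\mathrm i\delta}F\Pi-\sum_j\oint_{|x-jh|=\eta}F\Pi.$$

The first two terms obey the claimed error bound. The last defines $\mathrm d\mu_j=-(2\pi\mathrm i)^{-1}\lambda R(\lambda)\Pi\,\mathrm dx$. The form of $q_j$ follows from the residue theorem. ∎

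Next, each multiple node $\lambda$ is replaced by simple nodes $\lambda+\nu$. The shifts $\nu$ are taken from the single set

$$\Lambda_{\mathrm{re}}=\{e^{l/p}:l\in\mathbb Z\},$$

which is shared by all nodes.

**Lemma 2.** *There is a constant $\Delta_0\ge1$ with the following property. Let $\Delta_0\le\Delta\le L$, let $u,\beta,\delta,\rho$ be as in Lemma 1, and take $h=\delta/\Delta$. Then there are numbers $a_{\lambda\nu}$, indexed by $\lambda\in\{\lambda_j\}$ and $\nu\in\Lambda_{\mathrm{re}}$, such that $Q(z)=\sum a_{\lambda\nu}e^{-(\lambda+\nu)z}$ satisfies*

$$|\rho(z)-Q(z)-Q^\#(z)|\le e^{-p\Delta^2/2}u(|z|)\qquad\text{on }\Sigma_{\beta-4\delta},$$

*and*

$$\sum_\nu|a_{\lambda\nu}|\le e^{12p\Delta^2}u(1/|\lambda|),\qquad\sum_\lambda|a_{\lambda\nu}|\le e^{12p\Delta^2}u(1/\nu).$$

*Proof.* Apply Lemma 1 with $m=\lceil p\Delta\rceil$ and $\eta=\delta e^{-\Delta}$. Its error is at most $CL^2C^me^{-\Delta m}u(|z|)$.

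Fix $j$ and write $\lambda=\lambda_j$. Let $\nu_1>\dots>\nu_{3m}$ be the $3m$ largest elements of $\Lambda_{\mathrm{re}}$ not exceeding $\eta|\lambda|$, and let $P_l$ be their Lagrange polynomials. On the support of $\mu_j$, the number $\xi=\lambda(x)-\lambda$ satisfies $|\xi|\le2\eta|\lambda|$. In the definition of $q_j$, replace $e^{-\xi z}$ by its interpolant $\sum_lP_l(\xi)e^{-\nu_lz}$. This defines $a_{\lambda\nu_l}=\int P_l(\xi)\,\mathrm d\mu_j$. All other coefficients are zero.

For $z\in\Sigma_{\beta-4\delta}$, one has $|e^{-\lambda z}|\le e^{-\delta|\lambda z|}$. If $e^{\Delta_0}\ge8$, the Hermite–Genocchi formula gives

$$|e^{-\lambda z}|\,\Big|e^{-\xi z}-\sum_lP_l(\xi)e^{-\nu_lz}\Big|\le\frac{(3\eta|\lambda z|)^{3m}}{(3m)!}\,e^{(2\eta-\delta)|\lambda z|}\le(12e^{-\Delta})^{3m}e^{-\delta|\lambda z|/2}.$$

Integrate against $|\mu_j|$, use $h/\eta\le e^\Delta$, and sum over $j$ by (4). The resulting error is again at most $CL^2C^me^{-\Delta m}u(|z|)$. Since $\log L\le p$, the total error is at most $C^{p\Delta}e^{-p\Delta^2}u(|z|)$. This proves the first claim for large $\Delta_0$.

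The nodes satisfy $\nu_{3m}\ge\eta|\lambda|e^{-3m/p}$ and are separated by at least $\nu_{3m}/p$. Therefore

$$|P_l(\xi)|\le\frac{(3p\,e^{3m/p})^{3m-1}}{(l-1)!\,(3m-l)!}\le\frac{(6p\,e^{3m/p})^{3m-1}}{(3m-1)!}\le C^me^{9m^2/p},$$

where $p\le m$ was used. Together with the bound on $\mu_j$, this gives

$$|a_{\lambda\nu}|\le C^{p\Delta}e^{11p\Delta^2}u(1/|\lambda|).$$

Each $\lambda$ uses $3m$ values of $\nu$. A given $\nu$ is used only if $1\le\eta|\lambda|/\nu\le e^{3\Delta+3}$. There are at most $CL^3$ such $\lambda$, and for them $u(1/|\lambda|)\le CLe^{4\Delta}u(1/\nu)$. All these factors are absorbed in $C^{p\Delta}$, which is at most $e^{p\Delta^2}$ for large $\Delta_0$. ∎

**Theorem 1.** *Assume (P). For every $\epsilon\in(0,1/2)$ there is a ROM (2) with stable drift such that*

$$r\le C\log^{4/3}(1/\epsilon)\qquad\text{and}\qquad\sup_{t\ge0}|v(t)-\hat v(t)|\le\int_0^\infty|k-\hat k|\,\mathrm dt\le\epsilon.$$

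*The coefficients $\hat A$ and $\hat c$ depend only on $\epsilon,\alpha,\Gamma,\gamma,\omega$.*

*Proof.* It suffices to treat large $L$.

*Step 1: an admissible weight.* Let $\gamma_0=(1-\gamma)/2$, $\epsilon_0=e^{-2L/\gamma_0}$ and

$$\chi(z)=(1+\epsilon_0/z)^{1/L}(1+\epsilon_0z)^{-1/L}.$$

On $\Sigma_\alpha$, $|\chi(z)|$ is comparable to $|z|^{-1/L}$, uniformly in $L$. Also, $|\chi(t)-1|\le(\epsilon_0/t)^{\gamma_0}+\epsilon_0t$ for $t>0$. Since $w(t)\le\max\{1,t^{-\gamma}\}$, replacing $\kappa$ by $\kappa\chi$ changes $k$ by at most $Ce^{-2L}$ in $L^1(0,\infty)$.

The new function satisfies (P) with the weight $t^{-1/L}w(t)$, a larger $\Gamma$, and $(1+\gamma)/2$ in place of $\gamma$. We may therefore assume that both $w$ and $\sqrt w$ are admissible. By Cauchy's estimates, there is a constant $\alpha_*\le\alpha$ such that $\operatorname{Re}\kappa(z)\ge w(|z|)/(2\Gamma)$ on $\Sigma_{\alpha_*}$.

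*Step 2: the nodes.* Put $\Delta_l=(27/26)^{l/2}\Delta_0$, and let $N$ be the first index with $13p\Delta_N^2\ge2L$. Then $\Delta_N\le Cp$ and $N\le C\log L$. For $0\le l<N$, define

$$\delta_l=c_1(\Delta_l/\Delta_N)^{1/2},\qquad\beta_0=\alpha_*/2,\qquad\beta_{l+1}=\beta_l-4\delta_l.$$

The constant $c_1$ is chosen so that $\sum_l\delta_l\le\alpha_*/32$. Then $\beta_l\ge\alpha_*/4$ and $1/L\le\delta_l\le\beta_l/8$.

Let $\Lambda_l$ be the set of nodes in Lemma 2 for the parameters $\beta_l,\delta_l,\Delta_l$. These sets lie on different rays and do not depend on the function being approximated. Their spacings $h_l=\delta_l/\Delta_l$ satisfy

$$\sum_lh_l^{-1}=c_1^{-1}\sum_l(\Delta_l\Delta_N)^{1/2}\le Cp.$$

Thus $\Lambda=\Lambda_{\mathrm{re}}\cup\bigcup_l\Lambda_l$ has at most $Cp$ elements per unit interval of $\log|\lambda|$. All its elements satisfy $\operatorname{Re}\lambda\ge|\lambda|/C$.

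*Step 3: the first approximation.* Define the reserve

$$\mathcal M(z)=L^{-2}\sum_{\lambda\in\Lambda}w(1/|\lambda|)\,e^{-2z\operatorname{Re}\lambda}.$$

By (4), $|\mathcal M|\le CpL^{-1}w\le w/(4\Gamma)$ on $\Sigma_{\alpha_*}$. Hence $\sqrt{\kappa-\mathcal M}$ is holomorphic there and bounded by $C\sqrt w$.

Apply Lemma 1 to this square root with $m=1$, $\beta=\alpha_*$, $\delta=\alpha_*/8$, $h=c_0/p$ and $\eta=h/2$. This gives a series

$$g=g^\#=\sum_{\lambda\in\Lambda_{\mathrm{in}}}g_\lambda e_\lambda,\qquad|g_\lambda|\le CL\sqrt{w(1/|\lambda|)}.$$

The set $\Lambda_{\mathrm{in}}$ lies on two further rays and also has density at most $Cp$. If the constant $c_0$ is small enough, then $\rho_0=\kappa-\mathcal M-g^2$ satisfies $|\rho_0|\le e^{-13p\Delta_0^2}w$ on $\Sigma_{\beta_0}$.

*Step 4: the corrections.* Suppose that $|\rho_l|\le e^{-13p\Delta_l^2}w$ on $\Sigma_{\beta_l}$. Lemma 2 provides $Q_l$ such that $\rho_{l+1}=\rho_l-Q_l-Q_l^\#$ is holomorphic on $\Sigma_{\beta_{l+1}}$ and satisfies

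$$|\rho_{l+1}|\le e^{-13.5\,p\Delta_l^2}w=e^{-13p\Delta_{l+1}^2}w.$$

The row and column sums of the coefficients of $Q_l$ are at most $e^{-p\Delta_l^2}w(1/|\lambda|)$ and $e^{-p\Delta_l^2}w(1/\nu)$, respectively. After $N$ steps, one obtains for $t>0$

$$\kappa=g^2+\mathcal M+\sum_{\lambda,\nu}2\operatorname{Re}(a_{\lambda\nu}e_\lambda e_\nu)+\rho_N,\qquad|\rho_N|\le e^{-2L}w.$$

Now complete the squares:

$$2\operatorname{Re}(ae_\lambda e_\nu)=|a|\,\big|e^{\mathrm i\arg a}e_\lambda+e_\nu\big|^2-|a|\,|e_\lambda|^2-|a|\,e_\nu^2.$$

Since $\sum_le^{-p\Delta_l^2}\le Ne^{-p}\le L^{-2}$, the negative terms are absorbed, node by node, by $\mathcal M$. Hence $\kappa-\rho_N$ is a sum of squares. Taking one coordinate of $\ell^2$ for each square gives

$$\kappa-\rho_N=\|G\|^2,\qquad G=\sum_{\lambda\in\Lambda\cup\Lambda_{\mathrm{in}}}G_\lambda e_\lambda,\qquad\|G_\lambda\|\le CL\sqrt{w(1/|\lambda|)}.$$

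Indeed, $\|G_\lambda\|^2=L^{-2}w(1/|\lambda|)$ for $\lambda\in\Lambda$. By (4), the series converges absolutely for every $t>0$.

*Step 5: truncation.* Let $D=6/(1-\gamma)$. Define $\tilde G$ by replacing $e_\lambda$ with $1$ if $|\lambda|<e^{-DL}$, and with $0$ if $|\lambda|>e^{DL}$. In $L^2(e^{-\omega t}\mathrm dt)$, one has $\|e_\lambda-1\|\le C|\lambda|$ and $\|e_\lambda\|\le C|\lambda|^{-1/2}$. In this space, therefore,

$$\|G-\tilde G\|\le CLp\,\big(e^{-DL}+e^{-(1-\gamma)DL/2}\big)\le e^{-2L},\qquad\|G\|\le C.$$

It follows that $\hat k=\|e^{-\omega t/2}\tilde G\|^2$ is within $Ce^{-2L}\le\epsilon$ of $k$ in $L^1(0,\infty)$.

The function $e^{-\omega t/2}\tilde G$ involves at most $CpL\le CL^{4/3}$ exponentials. They all decay, and they were fixed independently of $\kappa$. The representation (3) completes the proof. ∎

**Remark 1.** The ROM can be obtained nonintrusively and without inferring a drift. Suppose that estimates $\bar v_i$ with $|\bar v_i-v(t_i)|\le\eta$ are available at times $0=t_0<\dots<t_s=T$. Take $\hat A,\hat c$ from Theorem 1, and choose any $\hat H\succeq0$ with

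$$\max_i|\hat v(t_i)-\bar v_i|\le\eta+\epsilon.$$

This is a semidefinite feasibility problem, and Theorem 1 shows that it has a solution. Since $v$ and $\hat v$ are nondecreasing, every solution satisfies

$$\sup_{[0,T]}|v-\hat v|\le2\eta+\epsilon+\max_i\big(v(t_{i+1})-v(t_i)\big).$$

## 4 Optimality of the rate

Counting the $r^2$ exponents of $\hat k$ only gives a lower bound of order $\exp(-Cr)$. To reach the exponent $3/4$, it is shown that on a suitable range of scales these exponents are nearly annihilated by a rational function of degree $O(r)$.

Rational test functions with prescribed zeros are a classical tool for such bounds; see [5, 10]. The grouping of exponents is reminiscent of multipole methods [15]. In this section, constants may depend on $k$ and $T$.

Let $J$ be large and put $\sigma=e^{J/2}$. A *window* is a pair $e^J\le S_-<S_+\le e^{2J}$ whose width $\Delta=\log(S_+/S_-)$ is at least $1$. A *filter* of degree $d$ is a product $f$ of $d$ factors of the form

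$$f_\nu(z)=\frac{z-\nu}{z+\bar\nu+S_-}\quad(\operatorname{Re}\nu\ge0),\qquad f_\infty(z)=\frac{S_+}{z+S_+}.$$

Each factor is bounded by $1$ in the right half-plane. Let $\psi$ be the function whose Laplace transform is $ff^\#f_\infty^3$, and define

$$\mathcal L(\varphi)=\int_0^\infty\psi(t)e^{-\sigma t}\varphi(t)\,\mathrm dt.$$

Fourier inversion gives $|\psi|\le S_+$ and $|\psi'|\le S_+^2$. With $\tau=T/2$, integration by parts yields

$$|\mathcal L(\varphi)|\le3e^{4J}\sup_{t\le\tau}\Big|\int_0^t\varphi\Big|+e^{2J}\int_\tau^\infty e^{-\sigma t}|\varphi|\,\mathrm dt.\tag{5}$$

The next lemma shows that a filter of low degree cannot annihilate the FOM.

**Lemma 3.** *Assume (S). There is an integer $D_0\ge1$ such that, for large $J$, every window and every filter of degree $d\le J\Delta$ satisfy $\mathcal L(k)\ge e^{-D_0J}$.*

*Proof.* By Fubini's theorem,

$$\mathcal L(k)=\int|f(\lambda+\sigma)|^2f_\infty(\lambda+\sigma)^3\,\mathrm d\mu(\lambda).$$

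For real $\xi$, one has

$$-\log|f_\nu(e^\xi)|\le\log\coth\frac{\big|\xi-\log|\nu|\big|}2+S_-e^{-\xi},\qquad-\log f_\infty(e^\xi)\le\frac{e^\xi}{S_+}.$$

The hyperbolic term is omitted if $\nu=0$.

Divide $[\log S_-,\log S_+]$ into $N=6\lceil J\Delta\rceil$ cells of length $\eta=\Delta/N\ge1/(12J)$. Discard each cell whose distance from some $\log|\nu|$ is less than $\eta$. At most $3d\le N/2$ cells are discarded.

The function $\log\coth(x/2)$ is decreasing and integrable on $(0,\infty)$. For each factor, the suprema of the above bounds over the remaining cells therefore sum to at most $C/\eta$. Hence, on at least one cell,

$$-\log|f(e^\xi)|\le\frac{2Cd}{N\eta}\le2CJ.$$

Under $\lambda=e^\xi-\sigma$, this cell becomes an interval with left endpoint $s\in[e^J/2,e^{2J}]$ and length at least $s/(12J)\ge s^{1-b}$. Its $\mu$-measure is at least $e^{-2J/b}$, and $f_\infty(\lambda+\sigma)\ge1/2$ on it. ∎

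A matrix $Y$ is *accretive* if $Y+Y^*\succeq0$. Three elementary facts about an accretive matrix $Y$ of size $N$ will be used.

**(a)** One has

$$\|f_\nu(Y)\|\le\min\{1,\|Y-\nu\|/S_-\},\qquad\|f_\infty(Y)\|\le1,\qquad\|Yf_\infty(Y)\|\le S_+.$$

To see this, expand the squares to obtain $\|(Y+\bar\nu+S_-)x\|\ge\|(Y-\nu)x\|$ and $\|(Y+S_+)x\|\ge\|Yx\|$. Also, $\|(Y+\zeta)^{-1}\|\le1/\operatorname{Re}\zeta$ whenever $\operatorname{Re}\zeta>0$.

**(b)** If all eigenvalues lie within distance $R$ of a point $\mathrm i\omega_0$ with $\omega_0\in\mathbb R$, then $\|Y-\mathrm i\omega_0\|\le3NR$. Indeed, the strictly triangular part of a Schur form has Frobenius norm at most $\|Y+Y^*\|_F\le\operatorname{tr}(Y+Y^*)\le2NR$.

If instead all eigenvalues have modulus at least $R$, apply this bound to the accretive matrix $Y^{-1}$. Together with (a), it gives $\|f_\infty(Y)\|\le3NS_+/R$.

**(c)** If $Y$ is block upper triangular with diagonal blocks $Y_a$, and $f=\prod_af^{(a)}$ is a product of filters, then

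$$\|f(Y)\|\le\sum_a\|f^{(a)}(Y_a)\|.$$

For two blocks, let $P$ be the orthogonal projection onto the first. Split $f(Y)$ as $f^{(1)}(Y)Pf^{(2)}(Y)+f^{(1)}(Y)(I-P)f^{(2)}(Y)$ and use (a). The general case follows by induction.

**Lemma 4.** *For every integer $D\ge1$ there is $c_D>0$ such that the following holds for large $J$. Let $B$ be accretive of size at most $c_DJ^{4/3}$, and let $\mathcal B=B\otimes I+I\otimes\bar B$. Then there are a window and a filter of degree at most $J\Delta$ with $\|f(\mathcal B)\|\le e^{-DJ}$.*

*Proof.* Put

$$r=\lfloor c_DJ^{4/3}\rfloor,\qquad m=\lceil2\sqrt r\rceil,\qquad\Delta=\frac J{5m},\qquad R_l=e^{J+5l\Delta}\quad(0\le l\le m).$$

For large $J$, one has $e^\Delta\ge6r^3$. Let $\lambda_j$ be the eigenvalues of $B$, counted with multiplicity.

*Step 1: clusters.* Two indices $j,j'$, possibly equal, are *linked at level $l$* if $|\lambda_j+\bar\lambda_{j'}|\le R_l$. Let $[j]_l$ be the set of indices reachable from $j$ by one or more such links. The nonempty sets $[j]_l$ are called classes. Classes of one level are equal or disjoint, and they grow with $l$.

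Within a class, the real parts are at most $R_l$ and the imaginary parts differ by at most $(r-1)R_l$. All its eigenvalues therefore lie within $rR_l$ of one point $\mathrm i\omega_0$. Consequently,

$$j'\in[j]_l\ \Rightarrow\ |\lambda_j+\bar\lambda_{j'}|\le2rR_l,\qquad j'\notin[j]_l\ \Rightarrow\ |\lambda_j+\bar\lambda_{j'}|>R_l.\tag{6}$$

Call a class *large* if it has more than $m$ elements. For each of the $m$ transitions $l\to l+1$, consider three kinds of events.

- An index $j$ is *active* if $[j]_{l+1}$ is large and $[j]_l$ is not. Each index is active at most once. Hence fewer than $m/4$ transitions have more than $4r/m$ active indices.
- An ordered pair $(j,j')$ is *exceptional* if $j'\in[j]_{l+1}\setminus[j]_l$ and $[j]_{l+1}$ is not large. Over all transitions, each $j$ has at most $m$ such partners. Hence fewer than $m/4$ transitions have more than $4r$ exceptional pairs.
- A *collision* occurs if a class of level $l+1$ contains two large classes of level $l$. The large classes of all levels form a forest under inclusion between consecutive levels. Its leaves are disjoint sets, so there are at most $r/m\le m/4$ of them. The number of branching vertices, and hence of transitions with a collision, is no larger.

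There is thus a transition $l\to l+1$ with $q\le4r/m$ active indices, at most $4r$ exceptional pairs, and no collision. Fix it, and choose

$$S_-=R_le^{2\Delta},\qquad S_+=R_le^{3\Delta},\qquad K=5(D+1)m.$$

Then $R_{l+1}=S_+e^{2\Delta}$ and $e^{-K\Delta}=e^{-(D+1)J}$.

*Step 2: the filter.* Bring $B$ into Schur form with the active eigenvalues first, and denote the remaining diagonal block by $B'$. After a permutation, $\mathcal B$ is block upper triangular with accretive diagonal blocks of three types.

The first type consists of the $q^2\le4r$ scalars $\lambda_j+\bar\lambda_{j'}$ with both indices active. Each is annihilated exactly by one factor $f_\nu$.

The second type consists of the $2q$ blocks $\lambda_j+\overline{B'}$, with $j$ active, and their complex conjugates. Every nonactive index in $[j]_{l+1}$ belongs to a large class of level $l$. As there is no collision, all these indices belong to the same class. Reorder the Schur form of $B'$ into a block $B_1'$ for these indices and a block $B_2'$ for the others.

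By (b), $\|B_1'-\mathrm i\omega_0\|\le3r^2R_l$ for some $\omega_0\in\mathbb R$. With $\nu=\lambda_j-\mathrm i\omega_0$, facts (a), (b) and (6) give

$$\|f_\nu(\lambda_j+\overline{B_1'})\|\le e^{-\Delta},\qquad\|f_\infty(\lambda_j+\overline{B_2'})\|\le e^{-\Delta}.$$

Use $K$ copies of each of these two factors. The conjugate blocks are treated with $\bar\nu$ in place of $\nu$.

The third type is the single block $B'\otimes I+I\otimes\overline{B'}$. Its eigenvalues are the numbers $\lambda_j+\bar\lambda_{j'}$ with both indices nonactive. If $j'\in[j]_{l+1}\setminus[j]_l$, the pair is exceptional, since otherwise $[j]_l$ and $[j']_l$ would collide. By (6), a Schur form of this block can therefore be arranged in three parts:

- a block with eigenvalues of modulus at most $2rR_l$, on which $\|f_0\|\le6r^3e^{-2\Delta}\le e^{-\Delta}$;
- a block with eigenvalues of modulus greater than $R_{l+1}$, on which $\|f_\infty\|\le e^{-\Delta}$;
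- at most $4r$ scalars.

Use $f_0^K$, $f_\infty^K$, and one exact zero for each scalar.

Let $f$ be the product of all these factors. By (c),

$$\|f(\mathcal B)\|\le(4q+2)e^{-(D+1)J}\le e^{-DJ}.$$

Its degree is at most $8r+(4q+2)K\le C_Dr$, where $C_D=8+110(D+1)$. On the other hand, $J\Delta\ge J^2/(15\sqrt r)$. The choice $c_D=(15C_D)^{-2/3}$ completes the proof. ∎

Positivity enters the next proof through a trace bound. Rapidly growing modes are removed by Lemma 5 in the appendix.

**Theorem 2.** *Assume (S). There is a constant $C$ such that every exponential polynomial $G$ of order at most $r$, with values in any space $\mathbb C^{d}$, satisfies*

$$\sup_{t\in[0,T]}\Big|\int_0^t\big(k-\|G\|^2\big)\,\mathrm ds\Big|\ge\exp(-Cr^{3/4}).$$

*In particular, $\mathcal E_r\ge\exp(-Cr^{3/4})$ for all $r\ge1$.*

*Proof.* Let $D=D_0+5$. It suffices to show, for large $J$, that the supremum cannot be at most $e^{-DJ}$ when $r\le c_DJ^{4/3}$. Suppose that it is. Then $\|G\|_{L^2(0,T)}\le C$.

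Let $G_s$ be given by Lemma 5, and put $k_s=\|G_s\|^2$. Since $k$ is nonincreasing,

$$\int_0^\tau\big|\|G\|^2-k_s\big|\,\mathrm dt+\int_\tau^\infty e^{-\sigma t}(k+k_s)\,\mathrm dt\le Ce^{-J^2}.$$

By (5), every filter satisfies

$$|\mathcal L(k-k_s)|\le Ce^{(4-D)J}.\tag{7}$$

The components $g_a$ of $e^{-\sigma t/2}G_s$ and their derivatives span a subspace of $L^2(0,\infty)$ of dimension at most $r$. On this subspace, $B=-\mathrm d/\mathrm dt$ is accretive, because $2\operatorname{Re}\langle Bg,g\rangle=|g(0)|^2$. In an orthonormal basis, define $Z=\sum_ag_ag_a^*$. As $Z\succeq0$,

$$\|Z\|_F\le\operatorname{tr}Z=\int_0^\infty e^{-\sigma t}k_s\,\mathrm dt\le C.$$

Identify $\mathcal B$ with the map $Z\mapsto BZ+ZB^*$, acting on matrices with the Frobenius norm. Since $e^{-tB}$ is translation by $t$,

$$\operatorname{tr}(e^{-t\mathcal B}Z)=\int_t^\infty e^{-\sigma s}k_s(s)\,\mathrm ds.$$

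Differentiation gives $e^{-\sigma t}k_s(t)=\operatorname{tr}(\mathcal Be^{-t\mathcal B}Z)$. For the filter of Lemma 4, fact (a) now yields

$$|\mathcal L(k_s)|=\big|\operatorname{tr}\big(\mathcal B\,(ff^\#f_\infty^3)(\mathcal B)Z\big)\big|\le\sqrt r\,S_+\|f(\mathcal B)\|\,\|Z\|_F\le C\sqrt r\,e^{(2-D)J}.$$

Together with (7), this gives $\mathcal L(k)\le Ce^{-(D_0+1)J}$, which contradicts Lemma 3. ∎

The same tools give the familiar root-exponential barrier. It is included because arbitrary complex exponents are needed below.

**Proposition 1.** *Let $\varphi$ be bounded and satisfy (S) in place of $k$. Then every scalar exponential polynomial $P$ of order at most $r$ satisfies $\sup_{(0,T]}|\varphi-P|\ge\exp(-C\sqrt r)$.*

*Proof.* Suppose that $r\le J^2$ and that the error is at most $e^{-(D_0+5)J}$, with $J$ large. Let $P_s$ be given by Lemma 5, and write its exponents as $\sigma-\nu_j$, with multiplicity. Then $\operatorname{Re}\nu_j>0$.

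Take $S_-=e^J$, $S_+=e^{2J}$ and $f=\prod_jf_{\nu_j}$. The degree of $f$ is at most $J^2=J\Delta$, and $\mathcal L(P_s)=0$. By (5) and Lemma 5, $\mathcal L(\varphi)\le Ce^{-(D_0+1)J}$. This contradicts Lemma 3. ∎

## 5 Examples

**1d Heat equation.** Consider

$$\partial_tY=\partial_x^2Y+\dot W,\qquad Y(t,0)=Y(t,1)=0,\qquad Y(0,\cdot)=0,$$

with space-time white noise and output $y(t)=Y(t,x_0)$, where $0<x_0<1$. Then

$$k(t)=\sum_{j\ge1}b_je^{-2\pi^2j^2t},\qquad b_j=2\sin^2(j\pi x_0).$$

One has $b_1>0$, $b_j\le2$ and $b_j+b_{j+1}\ge2(1-|\cos\pi x_0|)>0$. Comparison with an integral shows that $\kappa(t)=e^{2\pi^2t}k(t)$ is comparable to $w(t)=\max\{1,t^{-1/2}\}$. Since $|\kappa(z)|\le\kappa(\operatorname{Re}z)$, condition (P) holds with $\alpha=\pi/4$ and $\gamma=1/2$. The exponents near $s$ have spacing $O(\sqrt s)$, so (S) holds with $b=1/3$.

Two further errors are defined for comparison. Let $\mathcal E_r^{\mathrm{path}}$ be the infimum of $\sup_{t\le T}(\mathbb E|y(t)-\hat y(t)|^2)^{1/2}$ over all ROMs of dimension $r$ and all couplings of the two processes. Let $\mathcal E_r^{\mathrm{ind}}$ be defined like $\mathcal E_r$, but with $\hat H$ ranging over all symmetric matrices.

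**Theorem 3.** *For this heat equation, as $r\to\infty$,*

$$\mathcal E_r^{\mathrm{path}}=\exp\big(-\Theta(r^{1/2})\big),\qquad\mathcal E_r=\exp\big(-\Theta(r^{3/4})\big),\qquad\mathcal E_r^{\mathrm{ind}}=\exp\big(-\Theta(r)\big).$$

*Proof.* The middle statement follows from Theorems 1 and 2.

*Pathwise error.* One can write $y(t)=\int_0^t\langle G(t-s),\mathrm dW(s)\rangle$ with $G(t)=(\sqrt{b_j}\,e^{-\pi^2j^2t})_j\in\ell^2$. On $\Sigma_{\pi/4}$, $\|G(z)\|\le C|z|^{-1/4}$.

The proof of Lemma 1 applies unchanged to $\ell^2$-valued functions. Use it with $m=1$, $\beta=\pi/4$, $\delta=\beta/8$, $h=\delta/L$ and $\eta=h/2$, and truncate as in Step 5 of Theorem 1. This gives a real approximation $\tilde G$ with $O(L^2)$ exponents and $L^2(0,T)$ error at most $e^{-L}$. The process $\int_0^t\langle\tilde G(t-s),\mathrm dW(s)\rangle$ is the output of a ROM of dimension $O(L^2)$. The upper bound follows from the Itô isometry.

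For the lower bound, note that

$$\operatorname{Cov}\big(y(\tau+t),y(\tau)\big)=\sum_jb_j\,\frac{1-e^{-2\pi^2j^2\tau}}{2\pi^2j^2}\,e^{-\pi^2j^2t}$$

is bounded and satisfies (S) as a function of $t$. The corresponding ROM covariance is $\hat c^Te^{t\hat A}\operatorname{Cov}(\hat X(\tau))\hat c$, which has order at most $r$. A pathwise error $\epsilon\le1$ makes these two functions $C\epsilon$-close on $[0,T/2]$. Proposition 1, applied on this interval, gives the claim.

*Indefinite matrices.* Apply Lemma 1 to $k$ with $u(t)=Ct^{-1/2}$, $\beta=\pi/4$, $h=\delta=\beta/8$, $\eta=h/2$ and $m=\lceil L\rceil$. Since $16e^{-2\pi}<e^{-3}$, the $L^1(0,T)$ error is at most $CL^2e^{-3L}$. Moreover,

$$\|q_j\|_{L^1(0,T)}\le C^L\min\{|\lambda_j|^{1/2},|\lambda_j|^{-1/2}\}.$$

All but $O(L)$ terms can thus be dropped with an error of at most $e^{-2L}$. What remains is a real linear combination of products of two functions from

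$$\{\operatorname{Re}e_{\lambda_j},\operatorname{Im}e_{\lambda_j}\}_j\cup\{1,t,\dots,t^{2m-2}\}.$$

These functions span a differentiation-invariant space of dimension $O(L)$. The approximation therefore equals $\phi^T\hat H\phi$ with a symmetric $\hat H$, which proves the upper bound.

Conversely, $v(\infty)-v(t)$ is bounded and satisfies (S). For every symmetric $\hat H$, the function $v(\infty)-\hat v(t)$ has order at most $r^2+1$. Proposition 1 gives the lower bound. ∎

The pathwise lower bound used only covariances at two times. The improved rate is therefore lost as soon as joint distributions at two times are required. The last two rates show that no way of making $\hat H$ positive semidefinite can retain the accuracy of the best unconstrained fit, even if the drift is changed as well.

**Finite differences.** Discretise the same equation with $n$ interior points, $n$ odd, and take $x_0=1/2$. The numbers $\pi^2j^2$ are replaced by

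$$\lambda_{j,n}=4(n+1)^2\sin^2\frac{j\pi}{2n+2},\qquad1\le j\le n.$$

Uniformly in $n$, the difference $\lambda_{j,n}-\lambda_{1,n}$ is comparable to $j^2-1$. Hence (P) holds with $\omega=2\lambda_{1,n}\ge8$, the weight $w(t)=\min\{n,\max\{1,t^{-1/2}\}\}$, and constants independent of $n$. The dimension bound of Theorem 1 is thus independent of the mesh.

**The second moment of the state.** The first weak error in [1] compares $\mathbb E\|X(t)\|^2$ with $\mathbb E\|V_r\hat X(t)\|^2$, where $V_r$ has orthonormal columns. The corresponding kernels are $\|e^{tA}M\|_F^2$ and $\|e^{t\hat A}\hat M\|_F^2$. For the heat equation, the first is the kernel above with $b_j=1$, so (P) and (S) hold. Theorem 2 applies with $G=e^{t\hat A}\hat M$.

For the upper bound, take $\hat A,\hat c,\hat H$ from Theorem 1. Since $\hat A$ is stable, an arbitrarily small perturbation makes $\hat H$ positive definite. The ROM with drift $\hat H^{1/2}\hat A^T\hat H^{-1/2}$ and the single diffusion column $\hat H^{1/2}\hat c$ then has the second-moment kernel $\hat k$. The optimal absolute error in this functional, uniformly on $[0,T]$, is therefore also $\exp(-\Theta(r^{3/4}))$. It is attained with scalar noise.

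**Power laws.** The kernel $k(t)=t^{-\gamma}$, $0<\gamma<1$, is that of a rough Riemann–Liouville fractional Brownian motion. It satisfies (S), and $e^{-t}k(t)$ satisfies (P). Apply Theorem 1 to the latter function and add $I/2$ to the drift. Together with Theorem 2, this gives $\mathcal E_r=\exp(-\Theta(r^{3/4}))$. The weak errors in [8] concern prices that depend on the whole volatility path, so the improvement does not carry over to them.

## 6 Conclusion and further research

Approximation in distribution was introduced in [1] as a consequence of unobserved noise. For a scalar quantity of interest, it also lowers the optimal ROM dimension from order $\log^2(1/\epsilon)$ to order $\log^{4/3}(1/\epsilon)$. Order $\log(1/\epsilon)$ would suffice for a Lyapunov equation with an indefinite source, so the exponent $4/3$ measures exactly the cost of positivity.

The results are asymptotic, and the constants of the construction are large. No claim is made about small $r$, or about the ROM returned by the algorithm of [1]. Several questions remain open. The positivity in (P) excludes kernels with zeros, for which the optimal rate may be slower. For a linear output, the construction uses many independent noises, and the rate for a prescribed noise dimension is not known. Finally, bilinear controls make the variance kernel depend on the control, and it is unclear whether a gain can hold for all controls simultaneously.

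## Appendix A: Removing rapidly growing modes

The following estimate is in the spirit of Turán's power sum method [16]. Recall that $\sigma=e^{J/2}$ and $\tau=T/2$.

**Lemma 5.** *For large $J$, every exponential polynomial $G$ of order at most $r\le J^2$ admits an exponential polynomial $G_s$ of order at most $r$, with exponents of real part less than $\sigma/2$, such that*

$$\|G-G_s\|_{L^2(0,\tau)}+\|e^{-\sigma t/2}G_s\|_{L^2(\tau,\infty)}\le e^{-J^2}\|G\|_{L^2(0,T)}.$$

*The threshold for $J$ depends only on $T$.*

*Proof.* Let $h=\tau/r$. Let $E$ be translation by $h$ on the $r$-dimensional solution space of the differential equation for $G$. It acts on $G$ componentwise. Denote its eigenvalues by $z_j$, and put $\Omega(z)=\prod_j(z-z_j)$.

Among the $r+1$ numbers $3J^2+2l$, $0\le l\le r$, one has distance at least $1$ from every $\log|z_j|$. Call it $\log R$, so that $3J^2\le\log R\le5J^2$. Split $G=G_s+G_u$ according to whether $|z_j|<R$ or $|z_j|>R$. The exponents of $G_s$ have real part less than $h^{-1}\log R$, which is below $\sigma/2$ for large $J$.

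For $|\zeta|=R$ and $|z|=1$, each ratio $|z-z_j|/|\zeta-z_j|$ is at most $4$. By Cauchy's estimate, the polynomial in $z$

$$\frac{\Omega(\zeta)-\Omega(z)}{(\zeta-z)\,\Omega(\zeta)},$$

which has degree less than $r$, has coefficients bounded by $4^{r+1}/R$. Since $\Omega(E)=0$, its value at $z=E$ is $(\zeta-E)^{-1}$. Hence

$$\frac1{2\pi\mathrm i}\oint_{|\zeta|=R}\zeta^N(\zeta-E)^{-1}G\,\mathrm d\zeta=\sum_{a=0}^{r-1}c_{N,a}E^aG,\qquad|c_{N,a}|\le4^{r+1}R^N.$$

For $N\ge0$, the left-hand side equals $E^NG_s$. For $N=-1$, the residues outside the circle show that it equals $-E^{-1}G_u$. It follows that

$$\|G_u\|_{L^2(0,\tau)}\le r4^{r+1}R^{-1}\|G\|_{L^2(0,T)},\qquad\|G_s\|_{L^2(Nh,(N+1)h)}\le r4^{r+1}R^N\|G\|_{L^2(0,T)}.$$

For large $J$, one has $Re^{-\sigma h/2}\le e^{-3J^2}$. Multiply the second bound by $e^{-\sigma Nh/2}$ and sum over $N\ge r$. The total is at most $3r4^{r+1}e^{-3J^2}\|G\|_{L^2(0,T)}$, and $3r4^{r+1}\le e^{2J^2}$ for large $J$. ∎
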